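# A SHORT PROOF OF GLOBAL CONVERGENCE FOR TWO HAGER–ZHANG PROJECTION SCHEMES FOR MONOTONE NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waziri, Ahmed, Halilu and Sabi'u proposed two Hager–Zhang (HZ) projection schemes for a system $g(x)=0$ with a closed convex constraint. They proved that $\liminf\|g(x_k)\|=0$ when $g$ is monotone and Lipschitz continuous and has a feasible zero. This note gives a short, self-contained proof for both schemes, under the same assumptions and for all admissible parameters. One completed square yields an inequality that replaces the usual separate estimates for the descent and the length of the search direction. It follows that each update lowers the squared distance to every solution by at least a fixed multiple of $\|g(x_k)\|^2$, and summation finishes the proof. No boundedness lemma, subsequence or argument by contradiction is needed, and the squared residuals are shown to be summable.

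**Mathematics Subject Classification.** 90C30, 65K05, 65H10.

**Keywords.** Monotone equations, Hager–Zhang direction, projection method, global convergence.

## 1. Introduction

Monotone systems arise as optimality conditions of convex problems and as models in sparse signal recovery. The problem considered here is to find $x$ with

$$g(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbf R^n$ is nonempty, closed and convex, and $g:\mathbf R^n\to\mathbf R^n$ satisfies

$$(g(x)-g(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbf R^n. \tag{1.2}$$

Solodov and Svaiter [9] solved monotone systems by projecting the iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [11] combined this technique with a derivative-free direction and a backtracking line search. Hager and Zhang [2, 3] introduced a family of conjugate gradient directions with guaranteed descent. Building on these works, Waziri *et al.* [10] developed the schemes NIHZPM and NEHZPM. Their main result [10, Theorems 3.3 and 3.5] is that, for a Lipschitz continuous monotone $g$ with a zero in $\Omega$, both schemes satisfy

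$$\liminf_{k\to\infty}\|g(x_k)\|=0. \tag{1.3}$$

General frameworks for such methods were given by Gonçalves and Menezes [1] and by Ou and Li [8]. In the version presented by Jin *et al.* [5], the user must verify two conditions on the direction $d_k$, namely

$$g(x_k)^Td_k\le-c_1\|g(x_k)\|^2,\qquad \|d_k\|\le c_2\|g(x_k)\|. \tag{1.4}$$

The convergence proof in [5], like that in [10], bounds the iterates and trial points, shows that the trial steps tend to zero, and then derives a contradiction. Hamiss *et al.* [4] also argue through vanishing trial steps, for a different HZ-type direction. For $\Omega=\mathbf R^n$, Kimiaei *et al.* [6] obtained an $O(\epsilon^{-2})$ iteration bound for methods whose directions are corrected and rescaled to enforce angle and length conditions. The schemes of [10] make no such correction.

The proof given here rests on two observations.

(i) For HZ directions, a single identity gives
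$$\|g(x_k)\|^2+\|d_k\|^2\le -K\,g(x_k)^Td_k$$
with a constant $K$. The two conditions in (1.4) need not be proved separately.

(ii) This inequality lets every quantity in an iteration be compared with $\|d_k\|$. The progress of that iteration can then be estimated without knowing anything about the sequence as a whole.

Several ingredients are borrowed. The identity in (i) rearranges the descent calculation of Hager and Zhang [2, 3]. They retain a multiple of the squared gradient norm, whereas we retain a multiple of the squared coefficient of the correction term. The projection estimate is that of [9]. Lower bounds on the step size are standard in the study of convergence rates; see [5, Lemma 4.3 and Theorem 4.2]. A decrease proportional to the squared residual is familiar from the extragradient method [7], and the rate it implies is of the kind obtained in [6]. All the estimates we use are proved below.

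Section 2 states the schemes and proves the direction inequality. Section 3 proves convergence, and Section 4 concludes.

## 2. Preliminaries and the methods

Throughout, $\|\cdot\|$ is the Euclidean norm and $g_k=g(x_k)$. The projection $\Pi_\Omega$ onto $\Omega$ has the elementary property

$$\|\Pi_\Omega(x)-y\|\le\|x-y\|,\qquad \forall x\in\mathbf R^n,\ y\in\Omega. \tag{2.1}$$

The hypotheses are those of [10].

**Assumption 2.1.** *Condition (1.2) holds.*

**Assumption 2.2.** *Problem (1.1) has a solution.*

**Assumption 2.3.** *For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.*

### 2.1. The two schemes

Fix $c>0$. For $k\ge1$, omitting indices on $s$ and $\tilde y$, put

$$s=x_k-x_{k-1},\qquad \tilde y=g_k-g_{k-1}+cs,\qquad \rho_k=\frac{s^T\tilde y}{\|s\|\|\tilde y\|}.$$

The search directions are

$$d_0=-g_0,\qquad d_k=-g_k+\left(\frac{g_k^T\tilde y}{s^T\tilde y}-\theta_k\frac{\|\tilde y\|^2\,g_k^Ts}{(s^T\tilde y)^2}\right)s,\quad k\ge1. \tag{2.2}$$

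The schemes differ only in the choice of $\theta_k$:

$$\begin{aligned}
&\text{NIHZPM:}&&\theta_k=\max\{2\rho_k^2,\vartheta\},&&\vartheta>1,\\
&\text{NEHZPM:}&&\theta_k=\max\{\rho_k,\sigma\},&&\sigma>\tfrac14.
\end{aligned} \tag{2.3}$$

Let $\theta_-$ denote $\vartheta$ or $\sigma$, as appropriate, and let $\theta_+=\max\{2,\theta_-\}$. Since $|\rho_k|\le1$, both choices satisfy $\frac14<\theta_-\le\theta_k\le\theta_+$. Nothing else about (2.3) will be used.

**Algorithm (NIHZPM and NEHZPM [10]).**

**Input:** $x_0\in\mathbf R^n$, $\epsilon\ge0$, $c,\eta>0$, $\bar\sigma,\gamma\in(0,1)$, $\Lambda\in(0,2)$, and $\vartheta$ or $\sigma$. Set $k=0$.

**Step 1:** Stop if $\|g_k\|\le\epsilon$. Otherwise compute $d_k$ by (2.2) and (2.3).

**Step 2:** Let $t_k$ be the largest $t\in\{\bar\sigma\gamma^i:i=0,1,\dots\}$ satisfying
$$-g(x_k+td_k)^Td_k\ge\eta t\|d_k\|^2. \tag{2.4}$$

**Step 3:** Put $z_k=x_k+t_kd_k$, and stop if $\|g(z_k)\|\le\epsilon$.

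**Step 4:** Perform the update
$$x_{k+1}=\Pi_\Omega\!\left[x_k-\Lambda\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2}\,g(z_k)\right], \tag{2.5}$$
increase $k$ by one, and return to Step 1.

Statement (1.3) concerns runs that do not stop, so we allow $\epsilon=0$ as well as $\epsilon>0$.

### 2.2. The direction inequality

Define

$$R=1+\frac Lc,\qquad K=2+\frac{4\theta_+^2R^2}{4\theta_--1}.$$

**Lemma 2.4.** *Let Assumptions 2.1 and 2.3 hold. If $k=0$, or if $k\ge1$ and $x_k\ne x_{k-1}$, then $d_k$ is well defined and*

$$\|g_k\|^2+\|d_k\|^2\le-K\,g_k^Td_k. \tag{2.6}$$

*Proof.* For $k=0$, this holds because $K\ge2$. For $k\ge1$, the assumptions give $s^T\tilde y\ge c\|s\|^2>0$ and $\|\tilde y\|\le(L+c)\|s\|$. Hence $\theta_k$ and $d_k$ are defined. Put

$$u=\frac{\tilde y}{\|\tilde y\|},\qquad v=\frac{\|\tilde y\|}{s^T\tilde y}\,s,\qquad b=g_k^Tu-\theta_k\,g_k^Tv.$$

Then $\|u\|=1$, $\|v\|\le R$, and (2.2) reads $d_k=-g_k+bv$. Substituting $g_k^Tv=(g_k^Tu-b)/\theta_k$ and completing the square, we get

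$$-g_k^Td_k=\|g_k\|^2-\frac{b\,g_k^Tu}{\theta_k}+\frac{b^2}{\theta_k}
=\Big\|g_k-\frac{b}{2\theta_k}u\Big\|^2+\frac{4\theta_k-1}{4\theta_k^2}\,b^2
\ \ge\ \frac{4\theta_--1}{4\theta_+^2}\,b^2. \tag{2.7}$$

Since $g_k+d_k=bv$, it follows that

$$\|g_k\|^2+\|d_k\|^2=-2g_k^Td_k+b^2\|v\|^2\le-K\,g_k^Td_k.\qquad\square$$

## 3. Convergence results of the methods

Define the positive constants

$$\tau=\min\Big\{\bar\sigma,\frac{\gamma}{K(L+\eta)}\Big\},\qquad 
\kappa=\Lambda(2-\Lambda)\Big(\frac{\eta\tau^2}{K(K+L)}\Big)^2.$$

The next lemma concerns a single iteration.

**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold, and suppose that $g_k\ne0$ and that (2.6) holds. Then the line search terminates, $g(z_k)\neq0$, and the point (2.5) satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa\|g_k\|^2 \tag{3.1}$$

*for every solution $x^*$ of (1.1).*

*Proof.* By Lipschitz continuity and (2.6), for $t>0$,

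$$-g(x_k+td_k)^Td_k\ge-g_k^Td_k-Lt\|d_k\|^2\ge\Big(\frac1K-Lt\Big)\|d_k\|^2.$$

Thus every positive $t\le1/(K(L+\eta))$ passes the test (2.4). Backtracking therefore ends, with $\tau\le t_k<1$.

Write $h=g(z_k)$. Inequality (2.6) and the Cauchy–Schwarz inequality give $0<\|g_k\|\le K\|d_k\|$. Hence, by (2.4) and Lipschitz continuity,

$$h^T(x_k-z_k)\ge\eta\tau^2\|d_k\|^2>0,\qquad \|h\|\le\|g_k\|+L\|d_k\|\le(K+L)\|d_k\|.$$

In particular $h\ne0$, and

$$\delta:=\frac{h^T(x_k-z_k)}{\|h\|}\ge\frac{\eta\tau^2}{K+L}\|d_k\|\ge\frac{\eta\tau^2}{K(K+L)}\|g_k\|. \tag{3.2}$$

Monotonicity and $g(x^*)=0$ give $h^T(z_k-x^*)\ge0$, so $h^T(x_k-x^*)\ge\delta\|h\|$. By (2.1) and (2.5),

$$\|x_{k+1}-x^*\|^2\le\Big\|x_k-x^*-\Lambda\delta\frac{h}{\|h\|}\Big\|^2\le\|x_k-x^*\|^2-\Lambda(2-\Lambda)\delta^2.$$

Together with (3.2), this is (3.1). $\square$

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold, and let $x^*$ solve (1.1). For every admissible input, NIHZPM and NEHZPM are well defined. Any run that does not stop satisfies*

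$$\sum_{k=0}^\infty\|g(x_k)\|^2\le\frac{\|x_0-x^*\|^2}{\kappa}.$$

*In particular, $\lim_{k\to\infty}\|g(x_k)\|=0$, and (1.3) holds.*

*Proof.* Lemma 2.4 applies at $k=0$. Suppose it applies at index $k$ and the algorithm does not stop there. Then $g_k\ne0$, so Lemma 3.1 gives (3.1). The distance to $x^*$ decreases strictly, whence $x_{k+1}\ne x_k$ and Lemma 2.4 applies at index $k+1$. By induction, every step is defined and every update satisfies (3.1). Summing over the first $N$ updates gives

$$\kappa\sum_{k=0}^{N-1}\|g_k\|^2\le\|x_0-x^*\|^2. \tag{3.3}$$

For a run that does not stop, let $N\to\infty$. $\square$

This completes the proof of [10, Theorems 3.3 and 3.5]. Two further conclusions follow quickly.

**Corollary 3.3.** *Let Assumptions 2.1–2.3 hold, and let $x^*$ solve (1.1). If $\epsilon>0$, either scheme stops after at most $\|x_0-x^*\|^2/(\kappa\epsilon^2)$ updates. If $\epsilon=0$ and the run does not stop, then $\{x_k\}$ converges to a solution of (1.1).*

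*Proof.* An update requires $\|g_k\|>\epsilon$, so the first claim follows from (3.3). For the second, (3.1) shows that $\{x_k\}$ is bounded. It therefore has a cluster point $\bar x$, which lies in $\Omega$ because $x_k\in\Omega$ for $k\ge1$. Theorem 3.2 and continuity give $g(\bar x)=0$. Applying (3.1) to $\bar x$ shows that $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero. $\square$

**Remark 3.4.** Up to constants, (2.6) is equivalent to the pair (1.4). It gives $c_1=1/K$ and $c_2=K$, and conversely (1.4) gives (2.6) with constant $(1+c_2^2)/c_1$. The saving is that (2.7) proves it in one calculation, in exactly the form that Lemma 3.1 uses. The constant also improves. Applying the triangle inequality to (2.2) gives $c_2=1+R+\theta_+R^2$, and hence a constant of order $R^4$, whereas $K$ is of order $R^2$ for fixed $\theta_\pm$.

**Remark 3.5.** The argument also settles two details in [10]. The strict inequality in [10, (2.28)] requires $x_k\ne x_{k-1}$, which is not verified there and is supplied by the induction above. The direction bounds [10, (3.20) and (3.30)] use $L\|s\|$ as a bound for $\|\tilde y\|$, where $(L+c)\|s\|$ is needed.

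## 4. Conclusion

For a monotone, Lipschitz continuous mapping with a feasible zero, the global convergence of NIHZPM and NEHZPM follows from the identity in (2.7), the one-step estimate (3.1), and a telescoping sum. The single inequality (2.6) replaces the separate descent and length lemmas. One line-search estimate gives both termination and a lower bound on the step size. The boundedness lemmas and the final limiting argument are no longer needed. Under the same assumptions, the proof covers any rule that keeps $\theta_k$ in a compact subinterval of $(\frac14,\infty)$.

## References

[1] M.L.N. Gonçalves and T.C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online (2021).

[2] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **16** (2005) 170–192.

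[3] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.* **2** (2006) 35–58.

[4] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. Preprint arXiv:2605.15570 (2026).

[5] J. Jin, H. Wang and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. Preprint arXiv:2403.14924 (2024).

[6] M. Kimiaei, S. Shabani and M. Breuß, Subspace methods for min-max problems. Preprint arXiv:2609.17375 (2026).

[7] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976) 747–756.

[8] Y. Ou and L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. *Numer. Algor.* **93** (2023) 1639–1660.

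[9] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Springer (1998) 355–369.

[10] M.Y. Waziri, K. Ahmed, A.S. Halilu and J. Sabi'u, Two new Hager–Zhang iterative schemes with improved parameter choices for monotone nonlinear systems and their applications in compressed sensing. *RAIRO-Oper. Res.* **56** (2022) 239–273.

[11] L. Zhang and W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **196** (2006) 478–484.
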